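\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\dm}{\delta_{\mathsf{m}}}
\newcommand{\Cm}{C_{\mathsf{m}}}
\newcommand{\Cs}{C_{\mathsf{snr}}}
\newcommand{\kmin}{\underline{\kappa}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\hP}{\widehat{\mathcal{P}}}
\newcommand{\sP}{\mathcal{P}^*}

\title{One Exchange Suffices: A Short Proof of the\\ Localization Theorem for Reliever}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

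\begin{abstract}
Optimal partitioning with lasso fits is a standard way to find changepoints in high-dimensional regression. Qian, Wang and Zou showed that it recovers the number of changepoints, and estimates their locations and the coefficients at nearly optimal rates. Their theorem allows a diverging number of changes, jumps of unequal and growing size, and models fitted on only part of each segment, as in their Reliever method. We give a short proof of the whole theorem. A single exchange of estimated for true changepoints rules out missed, misplaced and spurious changepoints together. The exchange needs segment losses only up to constant factors, and one calculation supplies these for both full fits and Reliever fits. The only concentration result we quote is Bernstein's inequality.
\end{abstract}

\section{Introduction}

Changepoint detection splits an ordered sample into segments on which a model stays fixed. Optimal partitioning \citep[OP,][]{jackson} does this by minimizing the sum of segment losses plus a penalty for each split. In sparse regression the losses come from lasso fits \citep{leonardi,rinaldo}, and these are expensive. The Reliever method of \citet{reliever} saves most of the fits by scoring each segment with a model trained on a subinterval from a small fixed family.

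The main theorem of that paper (its Theorem 9) shows that both versions of OP find the right number of changepoints and locate a jump of size $\Delta_k$ to within $O(\Delta_k^{-2}u)$. Here $u=s\log(p\vee n)$, with sparsity $s$, dimension $p$ and sample size $n$. The main difficulty is that neither this bound nor the penalty may grow with the number $K^*$ of changepoints. Comparing the estimate with the entire true segmentation accumulates an error of order $K^*u$. Existing proofs therefore modify the estimate around one or two segments at a time. This forces them to enumerate the positions of the neighboring endpoints and to cancel the biases of adjacent segments accurately. Table~\ref{tab} summarizes what we remove.

\begin{table}[htb]
\centering\small
\caption{Structure of three deterministic localization arguments for OP.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
 & \citet{reliever} & \citet{crossfit} & This paper\\
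\midrule
Comparison of segmentations & six cases & case analysis & one exchange\\
Classes of segments in the hypothesis & four & two & one\\
Classes involve the final error constant & yes & yes & no\\
Control of nearly homogeneous losses & additive & additive & constant factor\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Idea}

We let the estimate decide how long a stretch to modify. Measure the error at the $k$th true changepoint in units of $\Delta_k^{-2}u$, truncated at a large constant. Call the changepoint an \emph{anchor} if this error is below a smaller fixed threshold. The two ends of the sample always count as anchors. Between two consecutive anchors, replace all $m$ estimated changepoints by the $q$ true ones.

The new segmentation has bias only at the two anchors, and this bias is bounded by their definition. The stochastic error grows with $m$ and $q$. The penalty pays for $m-q$. The part proportional to $q$ is paid for by the bias that was removed, because each of the $q$ changepoints had an error above the threshold. If $E$ is the sum of those errors, optimality gives
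\[
E/8+(C_\gamma-A)(m-q)\le 54A^2,
\]
where $C_\gamma u$ is the penalty and $A$ measures the quality of the losses. This inequality bounds $E$ and forces $m=q$, however long the stretch is.

\subsection{Our Contributions}

We prove the theorem of \citet{reliever} with its original conditions, estimators and tuning formulas, including the bound on the coefficients. The new step is the exchange above (Lemma~\ref{lem:exchange}). Since it tolerates constant factors, the probabilistic part also becomes shorter. Lemma~\ref{lem:loss} treats homogeneous, nearly homogeneous and heterogeneous segments in one calculation, with full fitting as a special case. No lemma from the changepoint literature is used.

\subsection{Related Works}

\noindent\textbf{Comparison with local case analyses.} For changes in a univariate mean, \citet{wyr} sort the estimated segments by how many true changepoints they contain. In regression, the OP bound of \citet{rinaldo} grows with $K^*$, while \citet{xu} and \citet{dcdp} keep $K^*$ bounded. The closest works are \citet[Lemma 8]{reliever} and its later form for general losses, \citet[Lemma 1]{crossfit}. The first considers four types of segment that miss a change and four types of superfluous split, reduced by symmetry to six cases. Its hypotheses are then verified class by class, once for full fits and once for Reliever. The second has simpler hypotheses, but retains a case analysis and additive control of the losses on nearly homogeneous segments. From \citet{reliever} we keep the division into a deterministic and a probabilistic step, and the expansion of the loss around the mean coefficient of the fitting interval.

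\medskip
\noindent\textbf{Comparison with global arguments.} Testing an estimate against the true segmentation is classical \citep{yao}. It is also standard to bound the bias from below on a window around a missed change \citep{fearnhead,zheng}. We use both devices, but only between consecutive anchors. That choice was suggested by the theory of quasi-minima \citep{giaquinta}, where local bounds follow from constant-factor comparisons with competitors that have the same boundary values. Our lasso step is the cone argument of \citet{brt}. Our Gram matrix bound uses sparse nets as in \citet{loh} and the sorting of coordinates in \citet{crt}. Both are proved below.

\subsection{Notation}

Unless called real, an interval $I=(a,b]\subset(0,n]$ has integer endpoints and contains $|I|=b-a$ observations. We write $\norm{v}_\Sigma^2=v^\top\Sigma v$ and $\norm{X}_{\Psi_2}=\inf\{t>0:\E e^{X^2/t^2}\le2\}$. Throughout,
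\[
L=\log(p\vee n),\qquad u=sL.
\]

\section{Methodology}

\subsection{The Changepoint Model}

Let $0=\tau_0^*<\tau_1^*<\dots<\tau_{K^*+1}^*=n$. We observe independent pairs $(y_i,x_i)\in\mathbb{R}\times\mathbb{R}^p$ with
\[
y_i=x_i^\top\theta_i^\circ+\epsilon_i,\qquad \theta_i^\circ=\theta_k^*\quad\text{for }\tau_{k-1}^*<i\le\tau_k^*.
\]
The regression model includes $\E(\epsilon_ix_i)=0$, which \citet{reliever} use implicitly. Put $\Sigma=\E x_ix_i^\top$. The jump sizes are $\Delta_k=\norm{\theta_{k+1}^*-\theta_k^*}_\Sigma>0$ for $1\le k\le K^*$, and $\Delta_0=\Delta_{K^*+1}=\infty$.

For an interval $I$, let $\theta_I^\circ$ be the average of $\theta_i^\circ$ over $I$, and let $N_I$ be the number of true segments that meet $I$. Thus $N_I-1$ counts the true changepoints strictly between the endpoints of $I$. Define the \emph{bias} $V_I$ and the excess risk $Q_I$ by
\begin{equation}\label{eq:QV}
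V_I=\sum_{i\in I}\norm{\theta_i^\circ-\theta_I^\circ}_\Sigma^2,\qquad
Q_I(\theta)=\sum_{i\in I}\norm{\theta_i^\circ-\theta}_\Sigma^2=V_I+|I|\,\norm{\theta-\theta_I^\circ}_\Sigma^2.
\end{equation}
In particular $V_I=\min_\theta Q_I(\theta)$, and $V_R\le V_I$ when $R\subset I$.

\subsection{Relief Intervals and Optimal Partitioning}

Let $\Loss(I;\theta)=\sum_{i\in I}(y_i-x_i^\top\theta)^2$, and let $\hth_I$ be any minimizer of $\Loss(I;\theta)+\lambda_I\norm{\theta}_1$. Fix a minimal length $\dm$ and a coverage ratio $r\in(0,1]$. Each interval $I$ with $|I|\ge\dm$ is assigned a fitting interval $R_I$ such that
\begin{equation}\label{eq:cover}
R_I\subset I,\qquad |R_I|\ge r|I|.
\end{equation}
The estimate $(\htau_1,\dots,\htau_{\widehat K})$ is any minimizer of
\begin{equation}\label{eq:op}
\sum_{k=1}^{K+1}\Loss(I_k;\hth_{R_{I_k}})+\gamma K,\qquad I_k=(\tau_{k-1},\tau_k],
\end{equation}
over all $K\ge0$ and $0=\tau_0<\dots<\tau_{K+1}=n$ with every $|I_k|\ge\dm$. We call these segmentations \emph{feasible}, and set $\htau_0=0$ and $\htau_{\widehat K+1}=n$.

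Full fitting is the choice $R_I=I$. Reliever takes $R_I$ to be the longest relief interval inside $I$, and \eqref{eq:cover} holds by the definition of the coverage ratio of the relief family. No other property of the family is needed.

\section{Theoretical Justifications}

The following are Conditions 1--3 of \citet{reliever}.

\begin{condition}[Spacing]\label{c:snr}
Each true segment satisfies $\tau_k^*-\tau_{k-1}^*\ge \Cs u\,(\Delta_{k-1}^{-2}+\Delta_k^{-2}+1)$.
\end{condition}

\begin{condition}[Coefficients]\label{c:coef}
Each $\theta_k^*$ has at most $s$ nonzero entries, for an integer $1\le s<p$, and $\norm{\theta_k^*}_\infty\le C_\theta$.
\end{condition}

\begin{condition}[Design and noise]\label{c:dist}
The $x_i$ are i.i.d.\ and centered, the eigenvalues of $\Sigma$ lie in $[\kmin,\sigma_x^2]$, and $\norm{x_i^\top v}_{\Psi_2}\le C_x\norm{v}_\Sigma$ for all $v$. The $\epsilon_i$ are i.i.d.\ and centered, with $\norm{\epsilon_i}_{\Psi_2}\le C_\epsilon$.
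\end{condition}

We call the positive numbers $C_\theta,\kmin,\sigma_x,C_x,C_\epsilon$ the \emph{model constants}. The tuning parameters are also those of \citet{reliever}:
\begin{equation}\label{eq:tuning}
\dm=\Cm u,\qquad\gamma=C_\gamma u,\qquad
\lambda_I=C_\lambda C_x\sigma_x\bigl\{(C_x^2V_I+C_\epsilon^2|I|)L\bigr\}^{1/2}.
\end{equation}
In their notation, $V_I=\Delta_I^2|I|$ and $C_x^2V_I+C_\epsilon^2|I|=D_I^2|I|$.

We begin with the deterministic statement, which applies to arbitrary segment costs.

\begin{lemma}[Exchange between anchors]\label{lem:exchange}
Let $A\ge1$ and $C_\gamma\ge56A^2$, and assume Condition~\ref{c:snr} with $\Cs\ge\Cm\vee32C_\gamma$. Let $F_I$ be real numbers such that
\begin{equation}\label{eq:sandwich}
\tfrac12V_I-AuN_I\le F_I\le A(V_I+uN_I)\qquad\text{whenever }|I|\ge\dm.
\end{equation}
Then every minimizer of $\sum_kF_{I_k}+\gamma K$ over feasible segmentations has $\widehat K=K^*$ and
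\[
\Delta_k^2|\htau_k-\tau_k^*|\le864A^2u,\qquad 1\le k\le K^*.
\]
\end{lemma}

The next lemma provides such costs. Call a pair of intervals $(R,I)$ \emph{admissible} if $R\subset I$, $|I|\ge\dm$ and $|R|\ge r|I|$.

\begin{lemma}[Losses up to constant factors]\label{lem:loss}
Assume Conditions~\ref{c:snr}--\ref{c:dist}, and let $C_\lambda$ be at least a suitable absolute constant. There is $A_0\ge1$, depending only on $C_\lambda$ and the model constants, with the following property. If $A_0r^{-2}\le\Cm\le\Cs$ and $A=A_0/r$, then on an event $\mathbb{G}$ of probability at least $1-(p\vee n)^{-2}$, every admissible pair satisfies
\begin{gather}
\tfrac12V_I-AuN_I\le\Loss(I;\hth_R)-\sum_{i\in I}\epsilon_i^2\le A(V_I+uN_I),\label{eq:loss}\\
Q_I(\hth_R)\le A(V_I+uN_I).\label{eq:risk}
\end{gather}
\end{lemma}

Together the two lemmas give the theorem.

\begin{theorem}[Qian, Wang and Zou]\label{thm}
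Assume Conditions~\ref{c:snr}--\ref{c:dist} and use the tuning \eqref{eq:tuning}. With $C_\lambda$, $A_0$ and $A$ as in Lemma~\ref{lem:loss}, let
\[
\Cm\ge A_0r^{-2},\qquad C_\gamma\ge56A^2,\qquad\Cs\ge\Cm\vee32C_\gamma.
\]
With probability at least $1-(p\vee n)^{-2}$, every minimizer of \eqref{eq:op}, under either full fitting or Reliever, satisfies
\[
\widehat K=K^*,\qquad \tfrac12\Delta_k^2|\htau_k-\tau_k^*|\le\widetilde C\,s\log(p\vee n)\quad(1\le k\le K^*),
\]
and
\[
\norm{\hth_{(\htau_{k-1},\htau_k]}-\theta_k^*}_2\le C'\biggl\{\frac{s\log(p\vee n)}{\tau_k^*-\tau_{k-1}^*}\biggr\}^{1/2}\quad(1\le k\le K^*+1).
\]
Here $\widetilde C=432A^2$, and $C'$ depends only on $A$ and $\kmin$.
\end{theorem}

\begin{remark}[On the constants]
The constants are chosen in order: first $C_\lambda$, then $A_0$, then $\Cm$ and $C_\gamma$, and finally $\Cs$. None depends on $(n,p,s,K^*)$. The original proof selects suitable $C_\lambda$ and $C_\gamma$ and takes $\Cm<\Cs$ sufficiently large. Theorem~\ref{thm} covers every sufficiently large pair $\Cm\le\Cs$, with no gap between the two. The localization constant is proportional to $r^{-2}$, in line with Remark 10 of \citet{reliever}. The coefficient bound also holds for the relief fit of each estimated segment, so a final refit is optional.
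\end{remark}

\section{Concluding Remarks}

Localization at a rate free of $K^*$ requires only that excess losses be comparable to biases, in the sense of \eqref{eq:sandwich}. Fitting on a fixed fraction of a segment multiplies the bias by at most a constant, which explains why Reliever keeps the rate of full fitting. Lemma~\ref{lem:exchange} involves neither independence nor the lasso, so it applies wherever \eqref{eq:sandwich} can be checked. We have not revisited the separate results of \citet{reliever} on convex M-estimation and temporal dependence. As in their theorem, $\lambda_I$ depends on the unknown bias $V_I$.

\appendix
\section*{Appendix}

Appendix~\ref{app:exchange} contains the exchange argument. Appendix~\ref{app:thm} proves Lemma~\ref{lem:loss} and then the theorem.

\section{Proof of Lemma~\ref{lem:exchange}}\label{app:exchange}

For $0\le k\le K^*+1$, put $h_k=\Cs u\Delta_k^{-2}$ and let $W_k$ be the real interval $[\tau_k^*-h_k,\tau_k^*+h_k]$. So $W_0=\{0\}$ and $W_{K^*+1}=\{n\}$. By Condition~\ref{c:snr}, consecutive windows are separated by a gap of at least $\Cs u\ge\dm$.

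Let $\hT$ consist of the estimated changepoints together with $0$ and $n$, and let $t_k$ be a point of $\hT$ nearest to $\tau_k^*$. Define
\[
d_k=|t_k-\tau_k^*|\wedge h_k,\qquad e_k=\Delta_k^2d_k/u\in[0,\Cs],
\]
with $e_0=e_{K^*+1}=0$. If $e_k<\Cs$, then $t_k\in W_k$ and $d_k=|t_k-\tau_k^*|$. Call $k$ an \emph{anchor} if $e_k\le24A$. Note that $24A<\Cs$, and that $0$ and $K^*+1$ are anchors.

Fix consecutive anchors $a<b$, and set
\[
q=b-a-1,\qquad m=\#\{t\in\hT:t_a<t<t_b\},\qquad E=\sum_{a<k<b}e_k.
\]
Each of the $q$ terms of $E$ exceeds $24A$. At most $E/\Cs$ of them equal $\Cs$, and each of the others has its own point $t_k\in W_k$, counted by $m$. Hence
\begin{equation}\label{eq:count}
q\le\frac{E}{24A},\qquad q-m\le\frac{E}{\Cs}.
\end{equation}

\noindent\textbf{The exchange.} Let $\hP$ be the partition of $(t_a,t_b]$ at the $m$ estimated changepoints. Let $\sP$ be its partition at $\tau_{a+1}^*,\dots,\tau_{b-1}^*$. Each piece of $\sP$ runs from some window $W_{k-1}$ to $W_k$, so its length is at least $\dm$. Replacing $\hP$ by $\sP$ is therefore feasible, and optimality gives
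\begin{equation}\label{eq:opt}
\sum_{I\in\hP}F_I+\gamma m\le\sum_{I\in\sP}F_I+\gamma q.
\end{equation}

At most $q+2$ true changepoints lie strictly between $t_a$ and $t_b$, and $\sP$ cuts at $q$ of them. Thus
\[
\sum_{I\in\hP}N_I\le m+q+3,\qquad\sum_{I\in\sP}N_I\le q+3.
\]
On the piece of $\sP$ running from $W_{k-1}$ to $W_k$, use $V_I\le Q_I(\theta_k^*)$. Only the possibly empty end pieces $(t_a,\tau_a^*]$ and $(\tau_b^*,t_b]$ contribute, so
\[
\sum_{I\in\sP}V_I\le(e_a+e_b)u\le48Au.
\]
For $\hP$, write $V_I=\int_I\norm{\theta_{\lceil t\rceil}^\circ-\theta_I^\circ}_\Sigma^2\,dt$. The real intervals $(\tau_k^*-d_k,\tau_k^*+d_k)\subset W_k$, for $a<k<b$, are disjoint and contain no point of $\hT$. Each therefore lies in a single $I\in\hP$, where it contributes
\[
d_k\bigl(\norm{\theta_k^*-\theta_I^\circ}_\Sigma^2+\norm{\theta_{k+1}^*-\theta_I^\circ}_\Sigma^2\bigr)\ge d_k\Delta_k^2/2=e_ku/2.
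\]
So $\sum_{I\in\hP}V_I\ge Eu/2$. Insert these four bounds and \eqref{eq:sandwich} into \eqref{eq:opt}, and divide by $u$:
\[
E/4-A(m+q+3)+C_\gamma m\le A(48A+q+3)+C_\gamma q.
\]
Equivalently, $E/4+(C_\gamma-A)(m-q)\le48A^2+6A+3Aq$. Since $3Aq\le E/8$ by \eqref{eq:count},
\begin{equation}\label{eq:key}
E/8+(C_\gamma-A)(m-q)\le54A^2.
\end{equation}

\noindent\textbf{Conclusion.} As $C_\gamma-A\ge55A^2$, inequality \eqref{eq:key} forces $m\le q$. By \eqref{eq:count}, its second term is at least $-C_\gamma E/\Cs\ge-E/16$. Hence $E\le864A^2<\Cs$. It follows that $t_k\in W_k$ for all $a<k<b$. These are $q$ distinct points, so they are all the points of $\hT$ between $t_a$ and $t_b$.

This holds for every pair of consecutive anchors. Therefore $\hT=\{t_0<\dots<t_{K^*+1}\}$, and $\Delta_k^2|t_k-\tau_k^*|=e_ku\le864A^2u$ for $1\le k\le K^*$. \qed

\section{Proof of Theorem~\ref{thm}}\label{app:thm}

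In this appendix $C$ denotes a constant that may change from line to line and depends only on $C_\lambda$ and the model constants. We may assume that $r^2\Cm$, and hence $r\Cm$, exceeds any given constant of this kind, because $A_0$ is chosen last.

For an admissible pair $(R,I)$, write
\[
\beta=\theta_R^\circ,\qquad \bar s=sN_I,\qquad U=uN_I=\bar sL,\qquad \eta_i=y_i-x_i^\top\beta.
\]
The vector $\beta$ has at most $\bar s$ nonzero entries. The interval $I$ contains at least $N_I-2$ whole true segments, each of length at least $\dm$. So $|I|\ge\{1\vee(N_I-2)\}\dm\ge N_I\dm/3$, that is,
\begin{equation}\label{eq:length}
U\le\frac{3|I|}{\Cm}\le\frac{3|R|}{r\Cm}\le|R|.
\end{equation}
For $J\in\{R,I\}$, define the centered quantities
\[
\xi=\sum_{i\in I}(\eta_i^2-\epsilon_i^2)-Q_I(\beta),\qquad
g_J=\sum_{i\in J}\{\eta_ix_i-\Sigma(\theta_i^\circ-\beta)\},\qquad
H_J=\sum_{i\in J}(x_ix_i^\top-\Sigma).
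\]
Expanding the squares shows that, for every $v\in\mathbb{R}^p$,
\begin{equation}\label{eq:expand}
\Loss(I;\beta+v)-\sum_{i\in I}\epsilon_i^2=Q_I(\beta+v)+\xi-2v^\top g_I+v^\top H_Iv.
\end{equation}

\subsection{Deviation Bounds}

We use Bernstein's inequality for products of sub-Gaussian variables \citep[Theorem 2.8.1, with Lemma 2.7.7 and centering]{vershynin}. Let $(X_i,Y_i)$ be independent pairs with $\norm{X_i}_{\Psi_2}\norm{Y_i}_{\Psi_2}\le c_i$. For an absolute constant $C_B$ and every $z>0$, with probability at least $1-2e^{-z}$,
\begin{equation}\label{eq:bern}
\Bigl|\sum_i(X_iY_i-\E X_iY_i)\Bigr|\le C_B\max\Bigl\{\Bigl(z\sum_ic_i^2\Bigr)^{1/2},\ z\max_ic_i\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:dev}
In the setting of Lemma~\ref{lem:loss}, there is an event $\mathbb{G}$ of probability at least $1-(p\vee n)^{-2}$ on which, for all admissible $(R,I)$ and $J\in\{R,I\}$,
\begin{align}
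|\xi|&\le C\bigl[\{uQ_I(\beta)\}^{1/2}+u\bigr],\label{eq:xi}\\
\norm{g_J}_\infty&\le5C_BC_x\sigma_x\bigl\{(C_x^2Q_J(\beta)+C_\epsilon^2|J|)L\bigr\}^{1/2},\label{eq:g}\\
|v^\top H_Jv|&\le C(|J|U)^{1/2}\norm{v}_\Sigma^2\qquad\text{whenever }\norm{v}_1\le4\sqrt{\bar s}\,\norm{v}_2.\label{eq:H}
\end{align}
\end{lemma}

\begin{proof}
Fix the pair, and put $\omega_i=\norm{\theta_i^\circ-\beta}_\Sigma$. Then $\sum_{i\in J}\omega_i^2=Q_J(\beta)$ and $\norm{\eta_i-\epsilon_i}_{\Psi_2}\le C_x\omega_i$. Since $\beta$ is an average of true coefficient vectors, Condition~\ref{c:coef} gives $\omega_i\le2\sigma_xC_\theta\sqrt s$.

For \eqref{eq:xi}, apply \eqref{eq:bern} to $(\eta_i-\epsilon_i)(\eta_i+\epsilon_i)$, with $c_i=C\sqrt s\,\omega_i$ and $z=10L$.

For \eqref{eq:g}, apply it to each coordinate $\eta_ix_{ij}$, with $c_i^2=2C_x^2\sigma_x^2(C_x^2\omega_i^2+C_\epsilon^2)$ and $z=10L$. The first term of the maximum is the larger one, because $z\max_ic_i^2/\sum_ic_i^2\le Cu/|J|\le C/(r\Cm)\le1$.

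For \eqref{eq:H}, consider each set of $\bar s\wedge p$ coordinates. By comparing volumes, its unit sphere has a $1/4$-net of at most $9^{\bar s}$ points. The union of these nets has at most $(9p)^{\bar s}\le e^{5U}$ points, since $p\ge2$. For each two net points $f,f'$, apply \eqref{eq:bern} to $(x_i^\top f)(x_i^\top f')$, with $c_i=C_x^2\sigma_x^2$ and $z=20U$. As $U\le|J|$, all the values $|f^\top H_Jf'|$ are at most $C(|J|U)^{1/2}$, except with probability $2e^{-10U}\le2e^{-10L}$.

Let $M$ be the supremum of $|f^\top H_Jf'|$ over all $\bar s$-sparse unit vectors $f,f'$. Moving each vector to a nearest point of the net on its coordinate set changes the value by at most $M/4+M/4$. Hence $M\le C(|J|U)^{1/2}$. Now split $v$ into blocks $v_1,v_2,\dots$ of $\bar s$ coordinates, taken in decreasing order of magnitude, the last block possibly shorter. Then $\norm{v_{j+1}}_2\le\norm{v_j}_1/\sqrt{\bar s}$, so
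\[
\sum_j\norm{v_j}_2\le\norm{v}_2+\norm{v}_1/\sqrt{\bar s}\le5\norm{v}_2.
\]
This gives $|v^\top H_Jv|\le25M\norm{v}_2^2\le25M\kmin^{-1}\norm{v}_\Sigma^2$.

There are at most $n^4$ pairs, so the total failure probability is at most $n^4(4p+6)e^{-10L}\le7(p\vee n)^{-5}\le(p\vee n)^{-2}$.
\end{proof}

\subsection{Certifying the Losses: Proof of Lemma~\ref{lem:loss}}

Take $C_\lambda\ge20C_B$ and work on $\mathbb{G}$. Fix an admissible pair, and put
\[
v=\hth_R-\beta,\qquad G=V_I+U.
\]

\noindent\textbf{The fit.} Since $\beta$ is the average over $R$, we have $g_R=\sum_{i\in R}\eta_ix_i$ and $Q_R(\beta)=V_R$. So \eqref{eq:g} gives $\norm{g_R}_\infty\le\lambda_R/4$. Let $S$ be the support of $\beta$. Comparing the lasso objective at $\hth_R$ and at $\beta$ yields
\[
0\le\sum_{i\in R}(x_i^\top v)^2\le2v^\top g_R+\lambda_R(\norm{v_S}_1-\norm{v_{S^c}}_1)\le\frac{\lambda_R}{2}(3\norm{v_S}_1-\norm{v_{S^c}}_1).
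\]
Thus $\norm{v}_1\le4\norm{v_S}_1\le4\sqrt{\bar s}\,\norm{v}_2$, and \eqref{eq:H} applies to $v$. By \eqref{eq:H} and \eqref{eq:length}, the sum of squares above is at least $|R|\norm{v}_\Sigma^2/2$ once $r\Cm$ is large. The right side is at most $C\lambda_R\sqrt{\bar s}\,\norm{v}_\Sigma$. Using $U\le|R|$ and $V_R\le V_I$, we get
\begin{equation}\label{eq:v}
\norm{v}_\Sigma^2\le\frac{C\bar s\lambda_R^2}{|R|^2}\le\frac{CU(V_R+|R|)}{|R|^2}\le\frac{CG}{|R|}\le\frac{CG}{r|I|}.
\end{equation}

\noindent\textbf{The risk.} Jensen's inequality gives $|R|\norm{\beta-\theta_I^\circ}_\Sigma^2\le\sum_{i\in R}\norm{\theta_i^\circ-\theta_I^\circ}_\Sigma^2\le V_I$. By \eqref{eq:QV}, $Q_I(\beta)\le(1+1/r)V_I\le2G/r$. Consequently,
\begin{equation}\label{eq:Q}
V_I\le Q_I(\hth_R)\le2Q_I(\beta)+2|I|\norm{v}_\Sigma^2\le CG/r.
\end{equation}

\noindent\textbf{The loss.} Put $\rho=(U/|I|)^{1/2}\le(3/\Cm)^{1/2}$. Combine Lemma~\ref{lem:dev} with \eqref{eq:v}, $Q_I(\beta)\le2G/r$ and $u\le U\le G$. The three error terms in \eqref{eq:expand} then satisfy
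\begin{align*}
|\xi|&\le C(UG/r)^{1/2},\\
|v^\top g_I|&\le\norm{v}_1\norm{g_I}_\infty\le C\Bigl\{\frac{\bar sG}{r|I|}\Bigl(\frac Gr+|I|\Bigr)L\Bigr\}^{1/2}\le C\bigl\{\rho G/r+(UG/r)^{1/2}\bigr\},\\
|v^\top H_Iv|&\le C\rho G/r.
\end{align*}
So, for a constant $C_1$ of the same kind as $C$,
\[
\Bigl|\Loss(I;\hth_R)-\sum_{i\in I}\epsilon_i^2-Q_I(\hth_R)\Bigr|\le C_1\rho G/r+C_1(UG/r)^{1/2}\le\frac G2+\frac{C_1^2U}{r}.
\]
The last step uses $C_1(UG/r)^{1/2}\le G/4+C_1^2U/r$, and $C_1\rho/r\le1/4$, which holds when $r^2\Cm\ge48C_1^2$. Since $G=V_I+uN_I$, this bound and \eqref{eq:Q} give \eqref{eq:loss} and \eqref{eq:risk} with $A=A_0/r$, for $A_0$ large enough. \qed

\subsection{Final Result}

Subtracting $\sum_{i=1}^n\epsilon_i^2$ from \eqref{eq:op} does not change its minimizers. On $\mathbb{G}$, the costs $F_I=\Loss(I;\hth_{R_I})-\sum_{i\in I}\epsilon_i^2$ satisfy \eqref{eq:sandwich}. Lemma~\ref{lem:exchange} gives $\widehat K=K^*$ and the localization bound with $\widetilde C=432A^2$.

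For the coefficients, let $I=(\htau_{k-1},\htau_k]$ and $n_k=\tau_k^*-\tau_{k-1}^*$. Since $864A^2\le\Cs/2$, we have $|\htau_j-\tau_j^*|\le h_j/2$ for all $j$, with $h_j$ as in Appendix~\ref{app:exchange}. Hence $N_I\le3$ and $V_I\le Q_I(\theta_k^*)\le1728A^2u$. Moreover, $I$ contains at least $n_k-(h_{k-1}+h_k)/2\ge n_k/2$ observations of the $k$th true segment. For both $R=I$ and $R=R_I$, inequality \eqref{eq:risk} now gives
\[
\frac{\kmin\,n_k}{2}\,\norm{\hth_R-\theta_k^*}_2^2\le Q_I(\hth_R)\le A(1728A^2+3)u.
\]
This is the coefficient bound of Theorem~\ref{thm}. \qed

\end{document}
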